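# Optimal Approximation Bounds for Inference in Associative Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative hierarchical networks express higher order potentials through layers of auxiliary variables, each of which may take an ordinary label or a free label. Russell, Ladický, Kohli and Torr gave a bound of 4 for approximate inference in these networks, for cliques of any size. Their argument applies when the unary costs remain non-negative after a reparameterisation. We call such networks balanced.

We replace 4 by the optimal constant $r_*\approx2.291$, the time at which the solution of an explicit differential equation reaches 1. We give an $(r_*+\epsilon)$-approximation for balanced networks of any depth, clique size and number of labels, and prove that $r_*-\epsilon$ is Unique Games hard. We also show that, with $k$ labels, graph cuts alone achieve $3-2/(k-1)$ on balanced networks and $k-1$ on all networks. The latter bound is optimal too, so the balance condition cannot be removed.

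## 1 INTRODUCTION

Associative Markov networks favour labellings in which related variables agree. Finding a labelling of minimum energy is NP-hard, and inference methods are compared by the factor by which their energy can exceed the minimum. For the pairwise Potts model a factor of 2 is achievable (Boykov et al., 2001; Kleinberg and Tardos, 2002). For higher order models, most known factors grow with the clique size or the number of labels.

An exception is the bound of 4 given by Russell et al. (2010) for the associative hierarchical networks (AHNs) of Ladický et al. (2009). It is obtained by rewriting the energy as a metric labelling problem and applying the guarantee for $\alpha$-expansion. That guarantee requires non-negative unary costs, while the rewriting can make them negative. The argument therefore proves the bound for *balanced* networks, those in which this does not happen. Section 6 gives an unbalanced network on which the bound fails.

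This paper determines the best possible bound, both with and without the balance condition. Let $\Phi(u)=u+(1-u)\ln(1-u)$, with $\Phi(1)=1$. Let $r_*$ be the value of $t$ at which the solution of

$$U'(t)+\frac{2\Phi(U(t))}{t}=1,\qquad U(0)=0 \tag{1}$$

reaches 1. We prove that $2<r_*\le2.345$. Numerical integration gives $r_*\approx2.291$, a value on which no proof depends. For $k$ labels, our bounds are as follows.

| Networks | Graph cuts | Polynomial time | Unique Games hard |
|---|---|---|---|
| Balanced | $3-\frac{2}{k-1}$ | $r_*+\epsilon$ | $r_*-\epsilon$ (large $k$) |
| All | $k-1$ | $k-1+\epsilon$ | $k-1-\epsilon$ |

The bottom right entry follows from Mirzakhani and Vondrák (2015), and the others are proved here. The main result is the threshold $r_*$. The algorithm rounds a linear program by running a race between the labels, and gives a variable the free label if no label finishes before a deadline. The lower bound rests on an isoperimetric inequality which shows that such a race is asymptotically the most stable way to choose, or decline to choose, an element of a set.

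**Outline of the paper** Section 2 fixes notation, and section 3 defines the networks and the balance condition. Section 4 reviews earlier bounds and proves the bound $r_*$. Section 5 proves its optimality. Section 6 analyses graph cut based moves, and section 7 concludes.

## 2 NOTATION

The label set is $\mathcal L$, with $k=|\mathcal L|\ge2$. The free label is $F$, and $\mathcal L^e=\mathcal L\cup\{F\}$. We write $\Delta(\cdot)$ for the indicator of a statement, and $[n]=\{1,\dots,n\}$. For $a,b\in\mathcal L^e$ put

$$\delta(a,b)=\Delta(a\ne F\text{ and }b\ne a),\qquad s(a,b)=\tfrac12\big(\delta(a,b)+\delta(b,a)\big).$$

The function $s$ is a star metric. Distinct ordinary labels are at distance 1, and each is at distance $1/2$ from $F$. If $e_l\in\mathbb R^{\mathcal L}$ is the unit vector of $l$ and $e_F=0$, then $s(a,b)=\frac12\|e_a-e_b\|_1$. For a non-negative vector $p$ we abbreviate $\|p\|_1$ to $|p|$.

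A *unique game* is a bipartite graph with a permutation $\sigma_e$ of $[Q]$ on each edge $e=(a,a')$. An assignment $(j_a)$ satisfies $e$ if $\sigma_e(j_a)=j_{a'}$. The value of the game is the largest fraction of edges that one assignment satisfies. The Unique Games Conjecture (Khot, 2002) states that for every $\eta>0$ there is a $Q$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. We call a problem *UG-hard* if this statement implies that it is NP-hard. A proof of the conjecture has been announced by OpenAI (2026). Given that theorem, our hardness results are NP-hardness results.

## 3 ASSOCIATIVE HIERARCHICAL NETWORKS

**Existing higher-order models** The $P^n$ Potts model (Kohli et al., 2007) penalises a clique whose variables do not all agree. The Robust $P^n$ model (Kohli et al., 2008) charges for each dissenting variable, up to a cap. Both have clique potentials of the form

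$$\min_{x_c\in\mathcal L^e}\Big[\theta_c(x_c)+\sum_{i\in c}w_{ci}\,\delta(x_c,x_i)\Big].$$

An AHN treats $x_c$ as a variable in its own right, which may have neighbours and belong to further cliques.

**General formulation** The variables are arranged in layers. Those of the base layer take labels in $\mathcal L$. All others are auxiliary and take labels in $\mathcal L^e$. An *arc* $(c,i)$ joins an auxiliary variable to a child in the layer below, and an *edge* $ij$ joins two variables of one layer. The energy is

$$E(\mathbf x)=\sum_i\theta_i(x_i)+\sum_{\text{arcs }(c,i)}w_{ci}\,\delta(x_c,x_i)+\sum_{\text{edges }ij}\lambda_{ij}\,s(x_i,x_j). \tag{2}$$

All costs and weights are non-negative, and $\theta_c(l)\le\theta_c(F)$ for auxiliary $c$. The edge terms are Potts potentials in the base layer. In the other layers they have the form given in equation (24) of Russell et al. (2010).

We write $\mathrm{OPT}=\min E$. The higher order energy of a base labelling is obtained by minimising (2) over the auxiliary variables, and has the same minimum. Inference means finding a labelling of all layers. A bound on its energy is also a bound on the higher order energy of its base layer.

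**Balanced networks** Let $\mathrm{out}_c$ and $\mathrm{in}_c$ be the total weights of the arcs leaving and entering $c$. The network is *balanced* if

$$\mathrm{out}_c-\mathrm{in}_c\le2\,\theta_c(F)\quad\text{for every auxiliary }c. \tag{3}$$

The following is the reparameterisation of Russell et al. (2010).

**Lemma 1.** *Put $\bar\theta_i(l)=\theta_i(l)$ for $l\in\mathcal L$, and $\bar\theta_c(F)=\theta_c(F)-\frac12(\mathrm{out}_c-\mathrm{in}_c)$. Then*

$$E(\mathbf x)=\sum_i\bar\theta_i(x_i)+\sum_{ij}\bar w_{ij}\,s(x_i,x_j), \tag{4}$$

*where the second sum is over all arcs and edges, with their original weights. The costs $\bar\theta$ are non-negative if and only if the network is balanced.*

**Proof** Substitute $\delta(a,b)=s(a,b)-\frac12\Delta(a=F)+\frac12\Delta(b=F)$ in (2). □

Any network can be made balanced by adding constants to its auxiliary unary potentials. The bound of 4, and our bound of $r_*$, then refer to the shifted energy.

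## 4 INFERENCE

**Inference in pairwise networks** For metric potentials and non-negative unary costs, the bound for $\alpha$-expansion is twice the ratio of the largest to the smallest non-zero distance (Boykov et al., 2001). On (4) this is 4. Kuroki and Matsui (2018) obtain 5.281 for arbitrary weighted stars by linear programming. They first choose a class of labels by a random threshold, and then apply the rounding of Kleinberg and Tardos (2002) within the class. Specialised to the two classes $\{F\}$ and $\mathcal L$, that method gives 3. We know of no smaller earlier bound for (4) that holds for all $k$.

**Minimising higher order functions** Gould et al. (2009) and Dokania and Kumar (2015) give bounds for move making in $P^n$ models and their relatives. These grow with the clique size or the number of labels. The $P^n$ Potts model also contains hypergraph labelling (Chekuri and Ene, 2011; Ene and Vondrák, 2014). For its version with label lists, Mirzakhani and Vondrák (2015) show that $k-1$ is achievable and that $k-1-\epsilon$ is UG-hard.

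Our algorithm uses the Kleinberg–Tardos rounding in its exponential clock form (see Buchbinder et al., 2013). We add a deadline which depends on the fractional weight of the free label. The resulting rounding does not preserve the marginals of the linear program.

### 4.1 THE CONSTANT $r_*$

The function $\Phi$ is increasing and convex on $[0,1]$, with $\Phi'(u)=-\ln(1-u)$ and $\Phi(u)\le u^2$. Put $\Lambda(t)=-\ln(1-U(t))$, so that

$$U=1-e^{-\Lambda},\qquad\Phi(U)=1-(1+\Lambda)e^{-\Lambda},\qquad\Phi'(U)=\Lambda.$$

**Lemma 2.** *Equation (1) has a unique solution, which reaches 1 at a time $r_*\in(2,\,2.345]$. On $[0,r_*]$ we have $0<U'\le1$. The function $\Lambda(t)/t$ is increasing and integrable on $(0,r_*)$.*

**Proof** Consider the continuous functions on $[0,1/8]$ with $0\le U(t)\le t$. The map $U\mapsto t-2\int_0^t\Phi(U(z))\,dz/z$ preserves this set. It is a contraction in the supremum norm, because $\Phi'(u)\le2u$ for $u\le1/8$. Its fixed point solves (1), and the solution extends uniquely while $0<U<1$. Clearly $U'\le1$ and $U'(0)=1$.

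Let $D=t-U-\Phi(U)$. Equation (1) gives $tU'=D+\Lambda e^{-\Lambda}$. Substituting this in $D'=1-(1+\Lambda)U'$ gives

$$tD'+\Lambda D=2-(2+2\Lambda+\Lambda^2)e^{-\Lambda}>0.$$

Since $D(0)=0$ and $\Lambda/t$ is bounded near 0, an integrating factor shows that $D>0$ for $t>0$. Hence $U'>0$, and $(\Lambda/t)'=De^{\Lambda}/t^2>0$.

For $t\le2$ we have $\Lambda'=(t-2\Phi(U))e^\Lambda/t\le2(1+\Lambda)/t$. Thus $\Lambda$ stays finite up to and including $t=2$, so $r_*>2$.

For the upper bound, let $V$ be the piecewise linear function through $(t_0,v_0)=(0,0)$ and the following points $(t_j,v_j)$. The last row satisfies $P_j\ge2\Phi(v_j)$.

| $t_j$ | .59 | .975 | 1.289 | 1.553 | 1.761 | 1.920 | 2.056 | 2.187 | 2.276 | 2.345 |
|---|---|---|---|---|---|---|---|---|---|---|
| $v_j$ | .4 | .6 | .73 | .82 | .88 | .92 | .95 | .975 | .99 | 1 |
| $P_j$ | .188 | .467 | .753 | 1.023 | 1.252 | 1.436 | 1.601 | 1.766 | 1.888 | 2 |

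The ratios $P_j/t_j$ increase, and $(t_j-t_{j-1})(t_j-P_j)\ge(v_j-v_{j-1})t_j$ in each column. So on each piece, the concave function $t(1-V')-2\Phi(V)$ is non-negative at both ends, and hence throughout. It follows that $(V-U)'\le0$ wherever $V>U$. Therefore $V\le U$, and $r_*\le2.345$.

Finally, $U'(r_*)=1-2/r_*>0$. The singularity of $\Lambda$ at $r_*$ is thus logarithmic, and so integrable. □

### 4.2 INFERENCE WITH DEADLINE ROUNDING

We relax (4) by giving each variable a vector $p_i\in\mathbb R_{\ge0}^{\mathcal L}$ with $|p_i|\le1$, and with $|p_i|=1$ in the base layer. The objective is

$$\sum_{i,l}\bar\theta_i(l)\,p_i(l)+\sum_{c\text{ auxiliary}}\bar\theta_c(F)(1-|p_c|)+\frac12\sum_{ij}\bar w_{ij}\|p_i-p_j\|_1. \tag{5}$$

This is a linear program of polynomial size. Taking $p_i=e_{x_i}$ shows that its minimum, $\mathrm{LP}$, is at most $\mathrm{OPT}$.

For $y\in[0,1]$ let $u(y)=U(r_*y)$. Then

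$$u'(y)+2\Phi(u(y))/y=r_*,\qquad u(0)=0,\qquad u(1)=1. \tag{6}$$

Define the *deadline* $\tau(y)=-\ln(1-u(y))/y$, with $\tau(1)=\infty$. It is increasing by lemma 2.

Draw independent exponential variables $\xi_l$ of mean 1, one for each label, shared by the whole network. For a vector $p$, say that label $l$ finishes at time $\xi_l/p(l)$. Let $X(p)$ be the first label to finish, provided that it does so by time $\tau(|p|)$. Otherwise let $X(p)=F$. Set $X(0)=F$. The rounded labelling is $x_i=X(p_i)$. As $\tau(1)=\infty$, no base variable receives $F$.

**Lemma 3.** *For all non-negative $p,q$ with $|p|,|q|\le1$,*

$$\Pr[X(p)=l]\le r_*\,p(l),\qquad\Pr[X(p)=F]\le r_*(1-|p|),$$

$$\mathbb E\,s(X(p),X(q))\le\frac{r_*}{2}\|p-q\|_1.$$

**Proof** Let $y=|p|>0$. The event that $l$ finishes first, at time $z$, has density $p(l)e^{-yz}$. Hence $\Pr[X(p)=l]=p(l)u(y)/y$ and $\Pr[X(p)=F]=1-u(y)$. The first two claims follow from $u'\le r_*$, and are trivial for $p=0$.

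For the third, suppose first that $p\le q$ coordinatewise, and let $y'=|q|$. Passing from $p$ to $q$ delays no label and does not shorten the deadline. So $X(p)\ne F$ implies $X(q)\ne F$, and

$$\mathbb E\,s(X(p),X(q))=\tfrac12\big(u(y')-u(y)\big)+\Pr[X(p)\ne F,\ X(q)\ne X(p)].$$

Condition on $l$ finishing first for $p$, at time $z$. The variables $\xi_j-zp(j)$ for $j\ne l$ are then exponential of mean 1. Label $j$ can beat $l$ for $q$ only if $\xi_j-zp(j)\le z(q(j)-p(j))$. By the union bound, some label does so with probability at most $z(y'-y)$. The last probability in the display is therefore at most

$$(y'-y)\int_0^{\tau(y)}z\,y\,e^{-yz}\,dz=(y'-y)\frac{\Phi(u(y))}{y}.$$

This also holds for $y=0$, where the ratio is extended continuously by 0.

Now subdivide the segment from $p$ to $q$, apply this estimate to each piece, and use the triangle inequality. As the mesh tends to zero, (6) gives

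$$\mathbb E\,s(X(p),X(q))\le\int_y^{y'}\Big(\frac{u'(z)}2+\frac{\Phi(u(z))}{z}\Big)dz=\frac{r_*}2(y'-y).$$

For general $p$ and $q$, apply the triangle inequality through their coordinatewise minimum. □

**Bounded higher order inference** The improved bound follows.

**Theorem 1.** *On every balanced AHN, deadline rounding has expected energy at most $r_*\,\mathrm{LP}$. For every $\epsilon\in(0,1)$, a randomised algorithm with running time polynomial in the input size and $1/\epsilon$ finds a labelling of energy at most $(r_*+\epsilon)\,\mathrm{OPT}$, with probability at least $2/3$.*

**Proof** By lemma 1, all coefficients in (4) are non-negative. By lemma 3, the expectation of each term is at most $r_*$ times the corresponding term of (5).

By Markov's inequality, one rounding has energy at most $(r_*+\epsilon)\mathrm{LP}$ with probability at least $\epsilon/4$. It suffices to simulate the rounding within total variation distance $\epsilon/8$, and keep the best of $O(1/\epsilon)$ trials. An error of $\zeta$ in $u(|p_i|)$ changes the label of $i$ with probability at most $\zeta$. Inverse polynomial accuracy in $u$ and in the clocks is therefore enough, and Euler's method for (1) supplies it in polynomial time. The infinite deadline of the base variables is kept exactly. □

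## 5 OPTIMALITY OF THE BOUND

We first prove an inequality on the subsets of $\mathcal L$. We use it to build a balanced network with $\mathrm{OPT}/\mathrm{LP}$ close to $r_*$, and then turn that network into a reduction.

### 5.1 AN INEQUALITY FOR PARTIAL CHOICE FUNCTIONS

A *partial choice function* assigns to every $S\subseteq\mathcal L$ a value $x_S\in S\cup\{F\}$. Call $S$ *free* if $x_S=F$, and *decided* otherwise. The empty set is always free. Write $T\lessdot S$ when $S=T\cup\{a\}$ for some $a\notin T$.

**Lemma 4.** *Let $0<\nu\le1$, and let $\pi(S)=\nu^{|S|}(1+\nu)^{-k}$. If the decided sets of a partial choice function have total probability $u$ under $\pi$, then*

$$\sum_{T\lessdot S}\pi(S)\,\delta(x_T,x_S)\ge\Phi(u)-\nu.$$

**Proof** A pair $(T,\,S=T\cup\{a\})$ contributes only if $T$ is decided. Split the sum as $N_1+N_2$, where $N_1$ comes from pairs with $x_S=a$, and $N_2$ from pairs with $x_S\notin\{x_T,a\}$.

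Throughout, $R$ ranges over the free sets. Let $W(R)=\{a\notin R:x_{R\cup\{a\}}=a\}$. A decided set $S$ contributes $\pi(S)$ to $N_1$ unless $S\setminus\{x_S\}$ is free. Hence

$$N_1=u-\sum_R\pi(R)\,\nu|W(R)|. \tag{7}$$

Let $\mathcal K(R)$ be the family of sets $A\subseteq W(R)$ such that $x_{R\cup B}\in B$ for every non-empty $B\subseteq A$. It is closed under taking subsets, and contains the empty set and all singletons of $W(R)$. Let $\mathcal M(R)$ be the family of minimal subsets of $W(R)$ outside $\mathcal K(R)$. Put $Z(R)=\sum_{A\in\mathcal K(R)}\nu^{|A|}$. We use three facts.

1. *For $A\in\mathcal K(R)$, the union $R\cup A$ determines $R$.* Start from this union and repeatedly delete the chosen element. The first free set reached is $R$. Consequently $\sum_R\pi(R)Z(R)\le1$. As $\sum_R\pi(R)=1-u$, Jensen's inequality gives
$$\sum_R\pi(R)\ln Z(R)\le-(1-u)\ln(1-u). \tag{8}$$

2. *Each $A\in\mathcal M(R)$ gives $|A|$ pairs counted in $N_2$.* We have $|A|\ge2$, and minimality forces $x_{R\cup A}\notin A$. For each $a\in A$, the set $T=R\cup(A\setminus\{a\})$ has $x_T\in A$. So $(T,R\cup A)$ is counted in $N_2$. By the first fact $T$ determines $R$, so different triples $(R,A,a)$ give different pairs. Thus
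$$N_2\ge2\sum_R\pi(R)\sum_{A\in\mathcal M(R)}\nu^{|A|}. \tag{9}$$

3. *If $\mathcal M(R)$ has small weight, then $Z(R)$ is large.* Include each element of $W(R)$ independently with probability $\beta=\nu/(1+\nu)$. The resulting set lies in $\mathcal K(R)$ exactly when it contains no member of $\mathcal M(R)$. Decreasing events in a product measure are positively correlated (Harris, 1960), so
$$\frac{Z(R)}{(1+\nu)^{|W(R)|}}\ge\prod_{A\in\mathcal M(R)}(1-\beta^{|A|})\ge\exp\Big(-\sum_{A\in\mathcal M(R)}\nu^{|A|}\Big).$$
The last step uses $-\ln(1-\beta^j)\le\beta^j/(1-\beta^j)\le\nu^j$. Since $\nu\le(1+\nu)\ln(1+\nu)$ and $1+\nu\le2$, we obtain
$$\nu|W(R)|\le(1+\nu)\ln Z(R)+2\sum_{A\in\mathcal M(R)}\nu^{|A|}. \tag{10}$$

Substituting (10) in (7), and using (8) and (9), gives

$$N_1+N_2\ge u+(1+\nu)(1-u)\ln(1-u)\ge\Phi(u)-\nu.\qquad\square$$

The deletion in the first fact is an iterated form of the injection that Mirzakhani and Vondrák (2015) use to count monochromatic cells of a simplex.

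### 5.2 CONSTRUCTION OF THE GAP NETWORK

Fix $0<\varepsilon<1/3$. Let $m$ be a large power of two, and take $k=\lfloor m/(\varepsilon r_*)\rfloor$ labels. All integrals without limits are over $[0,r_*]$. Let $\pi_t$ be the measure of lemma 4 with $\nu=\varepsilon t$, so that $\pi_0$ is concentrated on the empty set. Define

$$h(t)=\exp\Big(2\int_0^t\frac{\Lambda(z)}z\,dz\Big),\qquad I=\int h.$$

By lemma 2, $h$ is bounded, increasing and absolutely continuous, with $h(0)=1$. For subsets of $\mathcal L$ put

$$\gamma_S=\frac12\pi_0(S)+\frac12\int h'(t)\,\pi_t(S)\,dt,\qquad w_{TS}=\int\frac{h(t)\,\pi_t(S)}{t(1+\varepsilon t)}\,dt\quad(T\lessdot S).$$

The network $\mathcal N$ has one variable for each $S$ with $|S|\le m$, placed in layer $m+1-|S|$. The sets of size $m$ form the base layer. There is an arc of weight $w_{TS}$ from $T$ to $S$ whenever $T\lessdot S$, and there are no edges. The unary cost is $\theta_S(a)=\gamma_S\,\Delta(a\notin S)$. In particular, the free label costs $\gamma_S$. Finally, let

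$$C=\sum_{|S|\le m}\gamma_S\,(1-|S|/m).$$

This is the value of (5) at the fractional solution $p_S=\frac1m\sum_{l\in S}e_l$.

**Lemma 5.** *The network $\mathcal N$ is balanced. For every $\epsilon>0$, we have $\mathrm{OPT}(\mathcal N)>(r_*-\epsilon)\,C$ when $\varepsilon$ is small enough and $m$ is then large enough.*

**Proof** *Balance.* Differentiation gives

$$\partial_t\pi_t(S)=\frac{|S|-(k-|S|)\varepsilon t}{t(1+\varepsilon t)}\,\pi_t(S).$$

Also $\pi_t(S\cup\{a\})=\varepsilon t\,\pi_t(S)$ for $a\notin S$. So for $|S|<m$, integration by parts yields

$$\mathrm{out}_S-\mathrm{in}_S=-\int h\,\partial_t\pi_t(S)\,dt=2\gamma_S-h(r_*)\pi_{r_*}(S)\le2\gamma_S.$$

*The fractional cost.* As $m\to\infty$, the ratio $|S|/m$ converges in probability under $\pi_t$ to $t/(r_*(1+\varepsilon t))$. Let $m\to\infty$ and then $\varepsilon\to0$. By dominated convergence,

$$C\longrightarrow\frac12+\frac12\int h'(t)\Big(1-\frac t{r_*}\Big)dt=\frac{I}{2r_*}. \tag{11}$$

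*The integral cost.* Take any labelling, and replace every value $x_S\notin S$ by $F$, allowing $F$ in the base layer for this calculation. Unary costs do not change. No arc cost increases, because $x_S=x_T\in T$ implies $x_S\in S$.

Set $x_S=F$ for $|S|>m$ to obtain a partial choice function, and add the unary terms and arcs of these larger sets. The added cost is at most $(h(r_*)+k\varepsilon I)\,\pi_{r_*}(|S|\ge m)$. We have $m/k\ge\varepsilon r_*>\varepsilon r_*/(1+\varepsilon r_*)$, so this probability is exponentially small in $k$ by Hoeffding's inequality. The added cost is therefore $o(1)$ as $m\to\infty$.

Let $u_t$ be the probability of the decided sets under $\pi_t$. We apply lemma 4, together with $(\Phi-\nu)/(1+\nu)\ge\Phi-2\nu$ and $h'=2h\Lambda/t$, to get

$$E(\mathbf x)\ge\frac12+\int\frac{h}{t}\Big(\Lambda\,(1-u_t)+\Phi(u_t)\Big)dt-2\varepsilon I-o(1).$$

Since $\Phi$ is convex and $\Phi'(U)=\Lambda$, the integrand is smallest when $u_t=U(t)$. The first two terms are therefore at least

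$$\frac12+\frac12\int h'\,(1-U)+\int\frac{h\,\Phi(U)}t=\frac12\int h\,\Big(U'+\frac{2\Phi(U)}t\Big)=\frac I2.$$

Thus $\mathrm{OPT}(\mathcal N)\ge I/2-2\varepsilon I-o(1)$. Comparison with (11) completes the proof. □

### 5.3 HARDNESS OF APPROXIMATION

Manokaran et al. (2008) and Ene et al. (2013) convert integrality gaps into UG-hardness. We follow their pattern, but give the reduction in full because it must preserve the layers and the balance condition. As in Chawla et al. (2006), soundness rests on the junta theorem.

For a function $f$ on the uniform Boolean cube, let $\mathrm{Inf}(f)=\sum_i\Pr[f(z)\ne f(z^{\oplus i})]$, where $z^{\oplus i}$ is $z$ with bit $i$ flipped. Friedgut (1998) proved that a Boolean function with $\mathrm{Inf}(f)\le K$ agrees, outside a set of measure $\zeta$, with a function of at most $J$ bits, where $J$ depends only on $K$ and $\zeta$. The same holds for functions into a finite set $Y$, with $J$ depending also on $|Y|$. To see this, apply the theorem with error $\zeta/|Y|$ to the indicator of each value.

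**Theorem 2.** *For every $\epsilon>0$, it is UG-hard to approximate the minimum energy of a balanced AHN within a factor of $r_*-\epsilon$. This holds with numbers of labels and layers that depend only on $\epsilon$.*

**Proof** Fix $\mathcal N$ from lemma 5, with $M=\mathrm{OPT}(\mathcal N)>(r_*-\epsilon)C$. We may assume that its data are rational, by increasing each $\gamma_S$ slightly and then perturbing the arc weights by a much smaller amount. Let $n$ be its number of variables, $Y$ its set of labellings, and $H$ the sum of all its $\gamma_S$ and $w_{TS}$. Identify $[m]$ with $\{0,1\}^b$.

Order the labels. For $\omega\in[m]$, let $\chi_S(\omega)$ be the $\omega$-th element of $S$ if $\omega\le|S|$, and $F$ otherwise. For each arc $(T,S)$, choose a permutation $\kappa_{TS}$ of $[m]$ with $\chi_S(\kappa_{TS}\,\omega)=\chi_T(\omega)$ for all $\omega\le|T|$.

*The network.* Given a unique game with alphabet $[Q]$, let $\mu$ be the distribution of a random endpoint of a random edge. Create a variable $(a,S,z)$, in the layer of $S$, for each game vertex $a$, each variable $S$ of $\mathcal N$, and each $z\in[m]^Q=\{0,1\}^{bQ}$. A labelling is then a family of functions $f_a:[m]^Q\to Y$, with components $f_{a,S}$. For constants $B_1,B_2>0$ chosen below, its energy is $E_0+E_1+E_2$, where

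$$\begin{aligned}
E_0&=\mathbb E_{a\sim\mu,\,z}\Big[\sum_S\theta_S(f_{a,S}(z))+\sum_{T\lessdot S}w_{TS}\,\delta\big(f_{a,T}(z),f_{a,S}(\kappa_{TS}z)\big)\Big],\\
E_1&=B_1\,\mathbb E_{a\sim\mu,\,z}\sum_S\sum_{i=1}^{bQ}s\big(f_{a,S}(z),f_{a,S}(z^{\oplus i})\big),\\
E_2&=B_2\,\mathbb E_{e=(a,a'),\,z}\sum_Ss\big(f_{a,S}(z\circ\sigma_e),f_{a',S}(z)\big).
\end{aligned}$$

Here $\kappa_{TS}$ acts on each of the $Q$ coordinates, and $(z\circ\sigma)_j=z_{\sigma(j)}$. The terms $E_1$ and $E_2$ consist of edges within layers. Each $\kappa_{TS}$ is a bijection, so the unary costs, incoming weight and outgoing weight of $(a,S,z)$ are those of $S$ multiplied by $\mu(a)m^{-Q}$. The result is therefore a balanced AHN.

*Completeness.* Suppose that $(j_a)$ satisfies at least a $1-\eta$ fraction of the game. Put $f_{a,S}(z)=\chi_S(z_{j_a})$. No base variable is free and no arc is charged, so $E_0=C$. Each function depends on only $b$ bits, so $E_1\le B_1nb$. Satisfied edges contribute nothing to $E_2$. The total energy is at most

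$$C+B_1nb+B_2n\eta. \tag{12}$$

*Soundness.* Fix $\zeta>0$, and set $B_2=2M/\zeta$ and $K=2M/(B_1\zeta)$. Let $J$ be the junta size for $K$, $\zeta$ and $Y$. Suppose that the game has value at most $\eta\le\zeta/J^2$, and consider a labelling of energy at most $M$. Distinct labels are at distance at least $1/2$, so

$$\mathbb E_a\,\mathrm{Inf}(f_a)\le\zeta K,\qquad\mathbb E_e\Pr_z[f_a(z\circ\sigma_e)\ne f_{a'}(z)]\le\zeta.$$

Call $a$ *regular* if $\mathrm{Inf}(f_a)\le K$. By Markov's inequality, at most a $2\zeta$ fraction of the edges have an irregular endpoint. For regular $a$, choose $g_a$ that differs from $f_a$ with probability at most $\zeta$, and depends on a set $J_a\subseteq[Q]$ of at most $J$ coordinates.

At most an $\eta J^2\le\zeta$ fraction of the edges have regular endpoints and $\sigma_e(J_a)\cap J_{a'}\ne\emptyset$. Otherwise, choosing each $j_a$ uniformly from $J_a$ would satisfy more than an $\eta$ fraction of the game in expectation.

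On every remaining edge, $g_a(z\circ\sigma_e)$ and $g_{a'}(z)$ are independent. Two independent variables agree with probability at most the largest point mass of either one. Let $d_a=1-\max_{\mathbf y\in Y}\Pr_z[f_a(z)=\mathbf y]$. On these edges we then have

$$\max(d_a,d_{a'})\le3\zeta+\Pr_z[f_a(z\circ\sigma_e)\ne f_{a'}(z)].$$

Averaging over all edges gives $\mathbb E_a\,d_a\le7\zeta$.

Let $\mathbf y_a$ be the most frequent value of $f_a$. Each term in $E_0$ equals the corresponding term in the energy of $\mathbf y_a$, except with probability at most $2d_a$. Since $\mathbf y_a$ is a labelling of $\mathcal N$, its energy is at least $M$. Hence $E_0\ge M-14H\zeta$, and every labelling of the new network has energy at least

$$M-14H\zeta. \tag{13}$$

Choose $B_1$ and $\zeta$ small, and then $\eta$ small. The ratio of (13) to (12) then exceeds $r_*-\epsilon$. □

Theorem 1 uses only the form (4), and the networks of theorem 2 have that form. The two theorems therefore also show that $r_*$ is the approximation threshold of metric labelling on a star with equal spokes whose centre is a label.

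## 6 BOUNDS FOR RANGE MOVES

Linear programming can be too slow for very large networks. We now improve the guarantee for the graph cut algorithm of Russell et al. (2010) itself. Their *range expansion* on $\alpha\in\mathcal L$ lets each variable keep its label, change to $\alpha$, or, if it is auxiliary, change to $F$.

They show that the best such move is found by one minimum cut, and we recall the reason. Encode the new label $y_i$ by the bits $A_i=\Delta(y_i=\alpha)$ and $G_i=\Delta(y_i\in\{\alpha,F\})$. Require $A_i\le G_i$, with equality in the base layer, and fix $G_i=1$ if the current label $x_i$ is $\alpha$ or $F$. Unary costs are affine in these bits, and

$$\delta(y_c,y_i)=A_c(1-A_i)+\begin{cases}(1-G_c)\,G_i&\text{if }x_c=x_i,\\1-G_c&\text{otherwise.}\end{cases}$$

These terms are submodular. An edge of weight $\lambda$ is the same as two opposite arcs of weight $\lambda/2$. We treat all edges in this way below, which leaves $\mathrm{out}_c-\mathrm{in}_c$ unchanged.

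**Theorem 3.** *Let $\mathbf x$ be a labelling of an AHN that no range expansion improves. Then $E(\mathbf x)\le(k-1)\,\mathrm{OPT}$. If, for some $\rho\ge2$, every auxiliary variable satisfies $\mathrm{out}_c-\mathrm{in}_c\le\rho\,\theta_c(F)$, then also*

$$E(\mathbf x)\le\Big(1+\rho\,\frac{k-2}{k-1}\Big)\mathrm{OPT}.$$

*In particular, the bound on balanced networks is $3-2/(k-1)$.*

**Proof** As in Boykov et al. (2001), we sum over moves towards an optimum $\mathbf x^*$. We use two families of moves, each indexed by $\alpha\in\mathcal L$. The *plain* move sets $x_i$ to $\alpha$ wherever $x_i^*=\alpha$. The *freeing* move does the same, and also sets $x_i$ to $F$ wherever $x_i^*=F$ and $x_i\ne\alpha$.

For either family $(\mathbf y^\alpha)$ and any term $f$ of the energy, put

$$\hat f=f(\mathbf x)+\sum_\alpha\big(f(\mathbf y^\alpha)-f(\mathbf x)\big).$$

Local optimality gives $E(\mathbf x)\le\sum_f\hat f$.

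A unary term with $x_i^*\in\mathcal L$ has $\hat f=\theta_i(x_i^*)$ in both families. If $x_i^*=F$, the plain family gives $\theta_i(x_i)$, and the freeing family gives $(k-1)\theta_i(F)-(k-2)\theta_i(x_i)$.

Now take an arc of unit weight with current labels $(a,b)$, and let $d=\delta(a,b)$. The following are upper bounds on $\hat f$, where $l\ne l'$ are ordinary labels.

| Labels in $\mathbf x^*$ | $(l,l)$ | $(l,l')$ | $(l,F)$ | $(F,l)$ | $(F,F)$ |
|---|---|---|---|---|---|
| Plain | 0 | $\min(2,k-1)$ | 1 | 1 | $d$ |
| Freeing | 0 | $\min(2,k-1)$ | $k-1$ | 0 | $-(k-2)d$ |

To verify them, write $a^\alpha$ for $\alpha$ if $a=\alpha$, and for $F$ otherwise.

1. For $(l,l)$, both families give $\delta(l,l)=0$.
2. For $(l,l')$, both give $\delta(l,b)+\delta(a,l')-d\le2$. If $k=2$, then $\delta(a,l')=1$ forces $a=l$, so the value is at most 1.
3. For $(l,F)$, the plain family gives $\delta(l,b)$. The freeing family gives $\delta(l,b^l)+\sum_{\alpha\ne l}(\delta(a,b^\alpha)-d)$. This is at most 1 if $d=1$ or $a=F$. Otherwise $a=b\in\mathcal L$, and the term belonging to the label $b$ vanishes, leaving $k-1$.
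4. For $(F,l)$, the plain family gives $\delta(a,l)$. The freeing family gives $\delta(a^l,l)+\sum_{\alpha\ne l}(\delta(a^\alpha,b)-d)$, in which no term is positive.
5. For $(F,F)$, plain moves change nothing. The freeing entry follows from $\sum_\alpha\delta(a^\alpha,b^\alpha)=d$.

For the freeing family, every $\hat f$ is at most $(k-1)f(\mathbf x^*)$. This proves the first claim, and the second when $k=2$.

For $k\ge3$, let $q=(k-2)/(k-1)\ge1/2$. Average the two inequalities, with weight $q$ on the plain family and $1-q$ on the freeing family. Every unary term becomes $\theta_i(x_i^*)$, and the $(F,F)$ entries cancel. Let $w_{LL}$, $w_{LF}$ and $w_{FL}$ be the total weights of the arcs of types $(l,l')$, $(l,F)$ and $(F,l)$. Then

$$E(\mathbf x)\le\mathrm{OPT}+w_{LL}+q\,(w_{LF}+w_{FL}).$$

Put $\Theta=\sum_{c:\,x_c^*=F}\theta_c(F)$. Counting the arcs at free variables gives

$$w_{FL}-w_{LF}=\sum_{c:\,x_c^*=F}(\mathrm{out}_c-\mathrm{in}_c)\le\rho\,\Theta.$$

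Since $w_{LL}+w_{LF}+\Theta\le\mathrm{OPT}$ and $1\le2q\le q\rho$, we conclude that

$$E(\mathbf x)-\mathrm{OPT}\le w_{LL}+2q\,w_{LF}+q\rho\,\Theta\le q\rho\,\mathrm{OPT}.\qquad\square$$

To obtain polynomial running time, accept a move only if it lowers the energy by more than $(\epsilon/k)E(\mathbf x)$. At termination $(1-\epsilon)E(\mathbf x)\le\sum_f\hat f$, so each bound grows by at most a factor of $1/(1-\epsilon)$.

**Optimality without balance** The bound $k-1$ is attained. Take $k\ge3$, labels $0,\dots,k-1$, and base variables $1,\dots,k-1$. Variable $i$ pays 0 for label $i$, 1 for label 0, and $k$ for any other label. Add one auxiliary variable, with a unit arc to each base variable, which pays 1 for $F$ and 0 otherwise.

The labelling that is 0 everywhere has energy $k-1$. In a range expansion on $\alpha\ne0$, changing any base variable other than $\alpha$ raises the energy to at least $k$. Changing variable $\alpha$ saves 1 and incurs a clique cost of at least 1. So this labelling is locally optimal, both for range expansions and for the ordinary expansions they contain. However, giving each $i$ the label $i$ and freeing the auxiliary variable costs only 1. For $k\ge6$, the bound of 4 therefore fails on this network.

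No other algorithm does better in the worst case. Mirzakhani and Vondrák (2015) consider labelling the vertices of a hypergraph from given lists in $[k]$ so as to minimise the number of non-monochromatic hyperedges. They show that a factor of $k-1-\epsilon$ is UG-hard. This problem is a two layer AHN: use the auxiliary variable above for each hyperedge, and enforce the lists by large unary costs. Theorem 3 matches their threshold using graph cuts alone, for robust potentials and hierarchies of any depth.

## 7 CONCLUSION

On the networks for which the bound of 4 was established, the approximation threshold is $r_*\approx2.291$. The same constant is the integrality gap of the natural relaxation. On unrestricted networks the threshold is $k-1$, and range expansion attains it.

On balanced networks our algorithm for $r_*$ uses linear programming, while the bound we prove for graph cuts is $3-2/(k-1)$. We have not determined whether a comparably simple graph cut algorithm reaches $r_*$.
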